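\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}

\title{A Short Proof and a Correction for the Two-Symbol Service Rate Region of Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region (SRR) of a coded storage system records which request rates its servers can meet simultaneously. For two message symbols of different orders in the Reed-Muller code $\RM(r,m)$, $m\ge r+1$, Yu, Sun, and Zhang [arXiv 2026] gave two inequalities and stated that the quadrilateral they define is always the exact two-symbol SRR. We show that this statement has exceptions, and give a short proof of it in every case where it is true. For monomials with variable sets $A$ and $B$, $|A|<|B|\le r$, it holds if and only if $m=r+1$ or $|A\cup B|\le r+1\le m-|A\setminus B|$. The proof consists of one weighted count and one averaging argument, with no enumeration of recovery sets.
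\end{abstract}

\section{Introduction}

In a coded distributed storage system, a message symbol can be read from several groups of servers, and different requests compete for the same servers. The service rate region (SRR) is the convex polytope of request rates that can be met without overloading any server~\cite{aktas}. It has been studied for MDS codes~\cite{aktas} and first-order Reed-Muller codes~\cite{kazemi,plotkin}, among others. For general linear codes, the dual distance bounds the rate of one symbol~\cite{lysoljanin} and the combined rate of several symbols~\cite{yadav}.

For Reed-Muller (RM) codes of higher order, Ly, Soljanin, and Lalitha~\cite{lsl} described and counted the smallest and next-smallest recovery sets, and deduced the maximum rate of each symbol. Building on that analysis, Yu, Sun, and Zhang~\cite{ysz} found the SRR of $\RM(r,r+1)$ and gave two inequalities for any two symbols of different orders in $\RM(r,m)$. One comes from a dual linear program solved in two cases, and the other from a separate capacity argument. Their main result \cite[Theorem~4]{ysz} states that these inequalities describe the two-symbol SRR exactly. Its proof pairs up two families of recovery sets counted by Gaussian binomial coefficients.

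This paper gives a simpler proof, together with a correction. The main result of~\cite{ysz} is false as stated: it fails in $\RM(3,5)$ for the monomials $x_1x_2$ and $x_3x_4x_5$ (Example~\ref{ex}). In Theorem~\ref{thm:bound} we obtain both inequalities, for all pairs of different orders, from a single count. In Theorem~\ref{thm:main} we prove that they are exact under condition~\eqref{eq:cond} below, by averaging allocations that use at most three sets. The equality case of the same count shows that they are exact for no other pair. Apart from Example~\ref{ex}, we do not determine the region of the pairs that violate~\eqref{eq:cond}.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and use $\triangle$ for symmetric difference. Throughout, $r\ge0$, $m\ge r+1$, and
\[
n=2^m,\qquad D=2^{r+1}.
\]

\subsection{Allocations and the Service Rate Region}

Suppose that each server stores one coordinate of a binary linear encoding of the message. A \emph{recovery set} for a message symbol is a set of servers whose contents always sum to that symbol. An \emph{allocation} gives a non-negative rate to each recovery set. The rate of a symbol is the total rate of its recovery sets, and the \emph{load} of a server is the total rate of the sets containing it. A vector of symbol rates is \emph{achievable} if it comes from an allocation with all loads at most $1$. The achievable vectors form the SRR, a convex set $\mathcal S$.

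Allowing only minimal recovery sets, as in~\cite{ysz}, gives the same region, because shrinking a set increases no load. Dropping a symbol increases no load either. Hence the projection of $\mathcal S$ onto two coordinates is the region obtained by serving only those two symbols.

\subsection{Reed-Muller Codes and Their Recovery Sets}

In $\RM(r,m)$ the servers are the points $x\in\F_2^m$. There is a message symbol $s_C$, of \emph{order} $|C|$, for each $C\subseteq[m]$ with $|C|\le r$, and its rate is denoted by $\lambda_C$. Server $x$ stores $\sum_C s_Cx^C$, where $x^C=\prod_{i\in C}x_i$.

A \emph{check} is a set of points over which every polynomial of degree at most $r$ sums to zero, that is, the support of a dual codeword. For any $C\subseteq[m]$, define the subspace
\[
S_C=\{x\in\F_2^m: x_i=0\text{ for all }i\notin C\}.
\]
The following facts are standard \cite[Ch.~13]{ms}, \cite{lsl}. We include their short proofs.

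\begin{lemma}\label{lem:basic}
Let $C,P\subseteq[m]$ with $|C|\le r$ and $|P|=r+1$.
\begin{itemize}
\item A set $R$ recovers $s_C$ if and only if $R\triangle S_C$ is a check. The set $S_C$ recovers $s_C$, and so does $S_P\setminus S_C$ if $C\subseteq P$.
\item A nonempty check has at least $D$ points.
\end{itemize}
\end{lemma}

\begin{proof}
For $E,F\subseteq[m]$, the monomial $x^E$ equals $1$ at $2^{|F|-|E|}$ points of $S_F$ if $E\subseteq F$, and at none otherwise. So it sums to $1$ over $S_F$ exactly when $E=F$. Thus $S_C$ recovers $s_C$ and $S_P$ is a check, and the first item follows by linearity.

If $0<|T|<2^{r+1}$, repeatedly split $T$ by a non-constant coordinate and keep a part of at most half the size. After at most $r$ steps one point remains. The product of the corresponding factors $x_i$ or $1+x_i$ sums to $1$ over $T$, so $T$ is not a check.
\end{proof}

We quote one classical result: a check with exactly $D$ points, being the support of a minimum-weight word of the dual code $\RM(m-r-1,m)$, is an affine subspace of dimension $r+1$ \cite[Ch.~13, Theorems~5 and~8]{ms}. It is used only to show that condition~\eqref{eq:cond} is necessary.

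\section{Service Rates of High-Order Reed-Muller Codes}

We begin with the case $m=r+1$, which is \cite[Theorem~1]{ysz}. The argument is essentially the one given there and is recalled for completeness.

\subsection{The SRR of $\RM(r,r+1)$}

\begin{theorem}\label{thm:parity}
If $m=r+1$, then $\mathcal S=\{\boldsymbol\lambda\ge 0:\sum_C\lambda_C\le2\}$.
\end{theorem}

\begin{proof}
The only nonempty check is the whole space, so the recovery sets for $s_C$ are $S_C$ and its complement. The former contains the origin and the latter contains the all-one point. Hence $\sum_C\lambda_C$ is at most the sum of the loads at these two servers, which is at most $2$. Conversely, each symbol alone attains rate $2$ through its two disjoint recovery sets, and $\mathcal S$ is convex.
\end{proof}

\subsection{The Region of Two Symbols}

Now let $m\ge r+1$ be arbitrary. Fix $A,B\subseteq[m]$ with $|A|<|B|\le r$, and put
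\[
a=2^{|A|},\qquad b=2^{|B|},\qquad\text{so that } a<b\le D/2.
\]
Let $\mathcal S_{A,B}$ be the projection of $\mathcal S$ onto the $(\lambda_A,\lambda_B)$-plane. The cases $c=b$ and $c=a$ of the next result are Theorems~2 and~3 of~\cite{ysz}, respectively.

\begin{theorem}\label{thm:bound}
For $c\in\{a,b\}$, every point of $\mathcal S_{A,B}$ satisfies
\begin{equation}\label{eq:bound}
(D-c)\lambda_A+(D-b)\lambda_B\le n+D-2c.
\end{equation}
\end{theorem}

\begin{proof}
Since $|S_B\setminus S_A|\ge b-a$, we can choose $Z\subseteq S_B\setminus S_A$ with $|Z|=c-a$. Give weight $0$ to the servers in $Z$ and weight $1$ to all others, and then add $D-a-c\ge0$ to the weight of the origin. The total weight is $n+D-2c$, and the weights of $S_A$ and $S_B$ are
\[
w(S_A)=D-c,\qquad w(S_B)=D+b-2c\ge D-b.
\]
If $R\ne S_C$ recovers $s_C$, where $C\in\{A,B\}$, then $R\triangle S_C$ has at least $D$ points by Lemma~\ref{lem:basic}. Hence
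\[
w(R)\ge|R\setminus Z|\ge D-|S_C\cup Z|,
\]
and the right side is $D-c$ for $C=A$ and $D-b$ for $C=B$. Thus every recovery set for $s_A$ weighs at least $D-c$, and every recovery set for $s_B$ weighs at least $D-b$. For an allocation with loads $L(x)\le1$, summing over the sets with their rates gives
\begin{equation}\label{eq:count}
\begin{aligned}
(D-c)\lambda_A+(D-b)\lambda_B&\le\sum_x w(x)L(x)\\
&\le n+D-2c,
\end{aligned}
\end{equation}
as required.
\end{proof}

Inequality~\eqref{eq:bound} can be rewritten as
\[
(D-c)(\lambda_A-2)+(D-b)\lambda_B\le n-D.
\]
So the choice $c=b$ is the stronger one for $\lambda_A\le2$, and $c=a$ is the stronger one for $\lambda_A\ge2$. In the non-negative quadrant the two inequalities therefore define the quadrilateral
\[
\mathcal K=\operatorname{conv}\{(0,0),\ (\lambda_A^{\max},0),\ (0,\lambda_B^{\max}),\ \boldsymbol u\},
\]
where
\[
\lambda_C^{\max}=1+\frac{n-2^{|C|}}{D-2^{|C|}},\qquad
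\boldsymbol u=\Bigl(2,\ \frac{n-D}{D-b}\Bigr).
\]
For $m=r+1$ it degenerates to a triangle. The assertion of \cite[Theorem~4]{ysz} is that $\mathcal S_{A,B}=\mathcal K$ always.

The next lemma lets us overload individual servers outside a subspace, provided that their total load is small enough.

\begin{lemma}\label{lem:avg}
Let $U$ be a subspace of $\F_2^m$, and consider an allocation that serves only symbols $s_C$ with $S_C\subseteq U$. If each load in $U$ is at most $1$ and the loads outside $U$ sum to at most $n-|U|$, then its rate vector is achievable.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the group of invertible linear maps that fix $U$ pointwise. These maps preserve degrees of polynomials, and hence checks. By Lemma~\ref{lem:basic}, they permute the recovery sets of each symbol served. Moreover, $\Gamma$ is transitive on the points outside $U$, since a basis of $U$ together with any such point extends to a basis of $\F_2^m$. Now average the allocation over $\Gamma$. The symbol rates and the loads in $U$ are unchanged, and each load outside $U$ becomes the mean of those loads, which is at most $1$.
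\end{proof}

\begin{theorem}\label{thm:main}
Let $|A|<|B|\le r<m$. The points $(\lambda_A^{\max},0)$ and $(0,\lambda_B^{\max})$ always lie in $\mathcal S_{A,B}$. The equality $\mathcal S_{A,B}=\mathcal K$ holds if and only if
\begin{equation}\label{eq:cond}
m=r+1\quad\text{or}\quad |A\cup B|\le r+1\le m-|A\setminus B|.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bound} and convexity, $\mathcal S_{A,B}=\mathcal K$ exactly when all vertices of $\mathcal K$ are achievable.

\smallskip
\noindent\underline{Achievability:}
For $C\in\{A,B\}$, choose $P\supseteq C$ of size $r+1$. Serve $s_C$ at rate $1$ from $S_C$ and at rate $\lambda_C^{\max}-1$ from $S_P\setminus S_C$. The loads in $S_C$ equal $1$ and the others sum to $n-|S_C|$. Lemma~\ref{lem:avg} with $U=S_C$ gives the two vertices on the axes.

If $m=r+1$, then $\boldsymbol u=(\lambda_A^{\max},0)$ and we are done. Otherwise, condition~\eqref{eq:cond} provides sets $P,Q\subseteq[m]$ of size $r+1$ with
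\[
A\cup B\subseteq P,\qquad Q\cap(A\cup B)=B.
\]
Serve $s_A$ at rate $1$ from each of $S_A$ and $S_P\setminus S_A$, and serve $s_B$ at rate $(n-D)/(D-b)$ from $S_Q\setminus S_B$. Let $U=S_{A\cup B}$. The first two sets partition $S_P\supseteq U$, and the third misses $U$. So each load in $U$ equals $1$, and the other loads sum to
\[
(D-|U|)+(n-D)=n-|U|.
\]
By Lemma~\ref{lem:avg}, $\boldsymbol u$ is achievable.

\smallskip
\noindent\underline{Necessity:}
Suppose that $m>r+1$ and that an allocation serving only $s_A$ and $s_B$ achieves $\boldsymbol u$. Take $c=a$ in the proof of Theorem~\ref{thm:bound}, so that all servers have weight at least $1$. Both inequalities in~\eqref{eq:count} are equalities. Hence every load equals $1$, and every set used for $s_C$ with positive rate has weight exactly $D-|S_C|$.

The set $S_B$ is not used, as $w(S_B)=D+b-2a>D-b$. If $R\ne S_C$ is used for $s_C$, then
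\[
D\le|R\triangle S_C|\le|R|+|S_C|\le w(R)+|S_C|=D.
\]
So $R$ misses $S_C$, and $R\cup S_C$ is a check of size $D$ through the origin, hence a subspace of dimension $r+1$. Every set used is therefore $S_A$, a set $V\setminus S_A$ for $s_A$, or a set $W\setminus S_B$ for $s_B$, where $V\supseteq S_A$ and $W\supseteq S_B$ are subspaces of dimension $r+1$.

Among these sets only $S_A$ contains the origin, so it has rate $1$. Since $\lambda_A=2$, the sets $V\setminus S_A$ have total rate $1$. They are the only sets used that can contain a point of $S_B\setminus S_A$, and such a point has load $1$, so it lies in all of them. Thus each $V$ contains $S_A+S_B=S_{A\cup B}$, which gives $|A\cup B|\le r+1$.

Finally, $\lambda_B>0$, so some $W\setminus S_B$ is used. It misses $S_A$, because $S_A$ already has rate $1$. Hence $W\cap S_{A\setminus B}\subseteq S_B\cap S_{A\setminus B}=\{0\}$, which gives $r+1+|A\setminus B|\le m$.
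\end{proof}

\begin{remark}
Condition~\eqref{eq:cond} holds whenever $|A\setminus B|\le1$, and in particular whenever $A\subseteq B$ or $r\le2$. If $r\ge3$ and $m\ge r+2$, it fails for disjoint sets with $|A|=2$ and $|B|=r$. Thus \cite[Theorem~4]{ysz} holds for all pairs of different orders in $\RM(r,m)$ exactly when $r\le2$ or $m=r+1$.

The gap in~\cite{ysz} lies in the allocation for $\boldsymbol u$, which takes every $(r+1)$-dimensional subspace containing $S_B$ to contain $S_A$ as well. For $m>r+1$ this is true only if $A\subseteq B$. Using different subspaces $S_P$ and $S_Q$ for the two symbols is what covers the remaining valid pairs.
\end{remark}

\begin{remark}
Several ingredients above come from earlier work. Bounding recovery sets by the dual distance, and serving a symbol from the sets $V\setminus S_C$, appear in~\cite{lsl,lysoljanin}. For $c=b$, our weights are those proposed in~\cite{ysz} for the case $A\not\subseteq B$, up to scaling and a shift of weight within $S_A\cap S_B$. The simplification is that one weighting covers both cases of that proof and, with $Z$ empty, the second inequality too. A sum-rate bound of the same form is stated for general linear codes in \cite[Corollary~2]{yadav}. Averaging over a symmetry group is a standard device in linear programming (see, e.g., \cite{bhj}); here it replaces the counting of subspaces.
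\end{remark}

\begin{example}\label{ex}
The following counterexample can be checked without the necessity argument. In $\RM(3,5)$, let $A=\{1,2\}$ and $B=\{3,4,5\}$. Then $\lambda_A^{\max}=10/3$, $\lambda_B^{\max}=4$, and $\boldsymbol u=(2,2)$.

The indicator function of $S_A$ is $(1+x_3)(1+x_4)(1+x_5)$, a codeword with $s_B=1$. Hence every recovery set for $s_B$ meets $S_A$. Give weight $3$ to the four servers in $S_A$ and weight $1$ to the other $28$, for a total of $40$.

By Lemma~\ref{lem:basic}, a recovery set for $s_B$ has at least $8$ points, so it weighs at least $10$. A recovery set for $s_A$ is $S_A$ or has at least $12$ points, so it weighs at least $12$. Therefore
\[
12\lambda_A+10\lambda_B\le40.
\]
At $\boldsymbol u$ the left side equals $44$, so $\boldsymbol u$ is not achievable. The achievable points $(10/3,0)$ and $(0,4)$ give equality, so $\mathcal S_{A,B}$ is the triangle that they span with the origin.
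\end{example}

\end{document}
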